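# Exact conditions for domination of least squares by the iterated MMSE estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating a vector of length $m$ in a linear Gaussian regression model with known noise covariance. Eldar and Chernoi (2008) showed that the iterated minimum mean-squared error (IMMSE) estimator, a pre-test type rule with threshold 4, dominates least squares (LS) if the effective dimension $d$ is at least 4. We determine exactly when domination holds. For $m\ge6$ it holds if and only if $d\ge5/2$. For $m=4,5$ it holds if and only if $d\ge d_m$, where $d_m$ is given by an explicit formula, $3.15<d_4<3.17$ and $2.65<d_5<2.67$. For $m\le3$ it never holds.

We then study the family of thresholds obtained by rescaling the noise covariance in the iteration. For $m\ge16$ and $0\le\rho<\tau\le m/4$, threshold $\tau$ dominates threshold $\rho$ if and only if $\rho+\tau\le8(d-2)$. For sufficiently large $m$, the comparisons with LS and with IMMSE extend to $\tau\le m+d$, a limit that cannot be raised by more than $O(\sqrt{m\log m})$.

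*Keywords:* Pre-test estimators; Minimax estimation; Effective dimension; Shrinkage; Threshold selection

## 1. Introduction

The least-squares (LS) estimate of a regression vector $\boldsymbol\beta$ is unbiased, but its mean-squared error (MSE) can often be reduced by shrinkage. One estimator *dominates* another if its MSE is no larger at every $\boldsymbol\beta$ and is smaller at some $\boldsymbol\beta$. James and Stein (1961) gave an estimator dominating LS in the orthonormal model of dimension $m\ge3$. For general designs the relevant quantity is the effective dimension $d\le m$, the trace of the LS covariance divided by its largest eigenvalue. Let $a$ be the chi-square statistic for testing $\boldsymbol\beta=\mathbf 0$. Bock (1975) showed that multiplying LS by $1-r(a)/a$ does not increase the MSE if $r$ is nondecreasing and $0\le r\le2(d-2)$.

A different route to shrinkage is to substitute an estimate of $\boldsymbol\beta$ into the linear rule of minimum MSE (Farebrother, 1975) and to iterate. The fixed point was studied by Vinod (1976), and Hemmerle (1975) solved the analogous coordinatewise iteration in ridge regression. Coordinatewise rules of this kind have since been used in deconvolution (Weiss and Nadler, 2022). Weiss (2026) added a tunable threshold to them and analyzed the MSE in limiting signal-to-noise regimes.

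The work closest to ours is that of Eldar and Chernoi (2008). Their iterated minimum MSE (IMMSE) estimator vanishes for $a\le4$ and jumps to a shrunken LS estimate for $a>4$. Its function $r$ is neither continuous nor monotone, so Bock's theorem does not apply. They nevertheless proved that it dominates LS when $d\ge4$, which to our knowledge remains the best available condition. They also asked whether a different threshold would improve the estimator.

Here we replace the condition $d\ge4$ by one that is necessary and sufficient in every dimension. For $m\ge6$ it is simply $d\ge5/2$. We also answer the threshold question for $m\ge17$, within the family produced by rescaling the noise covariance in the iteration: a uniformly better threshold exists exactly when $d>3$.

In Section 2 we reduce domination to the positivity of a power series, starting from the Poisson expansion used by Eldar and Chernoi. The necessary condition given there is a large-signal argument of the kind developed by Berger (1976) and Casella (1980). Section 3 contains the main theorem. Its new ingredient is a pair of bounds on the derivatives of the series coefficients with respect to the threshold. Integrating along a path of estimators in this way is in the spirit of Kubokawa (1994). In Section 4 the same bounds are used to compare thresholds, and Section 5 gives examples.

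Vectors and matrices are written in boldface, a prime denotes transposition, and a dot denotes differentiation with respect to the threshold. The central chi-square density with $\nu$ degrees of freedom is $f_\nu$. We write $E_\nu\{g\}=\int gf_\nu$, and $E_\nu\{g;B\}$ for the integral over a set $B$. The noncentral variable $\chi^2_{\nu,\lambda}$ has density $e^{-\lambda}\sum_k\lambda^kf_{\nu+2k}/k!$.

## 2. The iterated estimators and their MSE

Let
$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\mathbf C),\tag{1}$$
where $\mathbf X$ is known and has full column rank $m$, and $\mathbf C$ is known and positive definite. Put $\mathbf Q=(\mathbf X'\mathbf C^{-1}\mathbf X)^{-1}$, let $\sigma_{\max}$ be its largest eigenvalue, and define
$$\hat{\boldsymbol\beta}_{\rm LS}=\mathbf Q\mathbf X'\mathbf C^{-1}\mathbf y,\qquad a=\hat{\boldsymbol\beta}_{\rm LS}'\mathbf Q^{-1}\hat{\boldsymbol\beta}_{\rm LS},\qquad d=\frac{\operatorname{tr}(\mathbf Q)}{\sigma_{\max}}.\tag{2}$$
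For a threshold $\tau\ge0$ let
$$\hat{\boldsymbol\beta}_\tau=\zeta(a)\hat{\boldsymbol\beta}_{\rm LS},\qquad
\zeta(a)=\begin{cases}0,&a\le\tau,\\ \frac12\left(1+\sqrt{1-\tau/a}\right),&a>\tau.\end{cases}\tag{3}$$
Then $\hat{\boldsymbol\beta}_0=\hat{\boldsymbol\beta}_{\rm LS}$ and $\hat{\boldsymbol\beta}_4=\hat{\boldsymbol\beta}_{\rm IMMSE}$. For $\tau>0$, $\hat{\boldsymbol\beta}_\tau$ is the IMMSE estimate computed with $(\tau/4)\mathbf C$ in place of $\mathbf C$.

Write $\delta=1-\zeta$, and define the following functions of $\tau$:
$$T_\nu=\Pr(\chi^2_\nu>\tau),\quad A_\nu=E_\nu\{\delta\},\quad P_\nu=E_{\nu+2}\{2\delta-\delta^2\},\quad R_\nu=2A_\nu-P_\nu.\tag{4}$$
Since $\delta-\delta^2$ equals $\tau/(4a)$ for $a>\tau$ and vanishes otherwise, the identity $af_\nu(a)=\nu f_{\nu+2}(a)$ gives
$$P_\nu=A_{\nu+2}+\frac{\tau T_\nu}{4\nu}.\tag{5}$$
The function $\delta$ is nonincreasing in $a$ and takes values in $[0,1]$. Hence $P_\nu$ is nonincreasing in $\nu$, and $R_\nu=E_{\nu+2}\{\delta^2\}+2(A_\nu-A_{\nu+2})\ge0$. Also, $P_\nu=1-E_{\nu+2}\{\zeta^2\}$ is strictly increasing in $\tau$, and $P_\nu(0)=R_\nu(0)=0$. Finally, set
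$$q_\nu(\tau)=dP_\nu-(\nu-m)R_\nu,\qquad F_\tau(\lambda)=\sum_{k=0}^\infty q_{m+2k}(\tau)\frac{\lambda^k}{k!}.\tag{6}$$

We compute the MSE by means of the following identities (Judge and Bock, 1978, pp. 321–322).

**Lemma 1.** *Let $\mathbf v\sim\mathcal N(\mathbf u,\mathbf I_m)$, $\lambda=\mathbf u'\mathbf u/2$, and let $g$ be bounded and measurable. Then $E\{g(\mathbf v'\mathbf v)\mathbf v\}=\mathbf uE\{g(\chi^2_{m+2,\lambda})\}$ and*
$$E\{g(\mathbf v'\mathbf v)\mathbf v'\mathbf Q\mathbf v\}=\operatorname{tr}(\mathbf Q)E\{g(\chi^2_{m+2,\lambda})\}+\mathbf u'\mathbf Q\mathbf u\,E\{g(\chi^2_{m+4,\lambda})\}.$$

**Proposition 1.** *Let $0\le\rho<\tau$. Then $\hat{\boldsymbol\beta}_\tau$ dominates $\hat{\boldsymbol\beta}_\rho$ if and only if $F_\tau(\lambda)\ge F_\rho(\lambda)$ for all $\lambda\ge0$.*

**Proof.** Take $\mathbf v=\mathbf Q^{-1/2}\hat{\boldsymbol\beta}_{\rm LS}$ and $\mathbf u=\mathbf Q^{-1/2}\boldsymbol\beta$. By Lemma 1, the MSE of LS minus that of $\hat{\boldsymbol\beta}_\tau$ is
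$$\begin{aligned}\Delta_\tau&=E\{(2\delta-\delta^2)\mathbf v'\mathbf Q\mathbf v\}-2E\{\delta\,\mathbf v'\mathbf Q\mathbf u\}\\
&=e^{-\lambda}\sum_k\frac{\lambda^k}{k!}\left[\operatorname{tr}(\mathbf Q)P_{m+2k}-\|\boldsymbol\beta\|^2R_{m+2k+2}\right].\end{aligned}$$
We have $\|\boldsymbol\beta\|^2=2\lambda\eta\sigma_{\max}$ for some $0<\eta\le1$. Shifting the index in the second term gives
$$\frac{e^\lambda(\Delta_\tau-\Delta_\rho)}{\sigma_{\max}}=\eta\,[F_\tau(\lambda)-F_\rho(\lambda)]+(1-\eta)d\sum_k\frac{\lambda^k}{k!}[P_{m+2k}(\tau)-P_{m+2k}(\rho)].\tag{7}$$
The last sum is positive, and $F_\tau(0)>F_\rho(0)$. This proves sufficiency. For necessity, take $\boldsymbol\beta$ along a leading eigenvector of $\mathbf Q$. Then $\eta=1$ and $\lambda$ is arbitrary. □

**Proposition 2.** *If $0\le\rho<\tau$ and $\hat{\boldsymbol\beta}_\tau$ dominates $\hat{\boldsymbol\beta}_\rho$, then $\rho+\tau\le8(d-2)$.*

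**Proof.** Fix $\tau$ and put $c=\tau/4$. The function $a^3|\delta(a)-c/a-c^2/a^2|$ is bounded on $(0,\infty)$. Therefore $A_\nu=c/(\nu-2)+c^2/\nu^2+O(\nu^{-3})$. Since $1-T_\nu$ decays exponentially in $\nu$, (4) and (5) give
$$P_\nu=\frac{2c}{\nu}+\frac{c^2}{\nu^2}+O(\nu^{-3}),\qquad R_\nu=\frac{4c+c^2}{\nu^2}+O(\nu^{-3}).\tag{8}$$
Thus $\nu q_\nu(\tau)\to c(2d-4-c)$, and
$$16\nu\,[q_\nu(\tau)-q_\nu(\rho)]\to(\tau-\rho)\,[8(d-2)-\rho-\tau].$$
If this limit is negative, all but finitely many coefficients of $F_\tau-F_\rho$ are negative. Then $F_\tau-F_\rho<0$ for large $\lambda$, contradicting Proposition 1. □

## 3. LS domination of the IMMSE estimator

The next proposition gives one-sided, non-asymptotic counterparts of (8).

**Proposition 3.** *Let $\nu\ge18$. Then $P_\nu$ and $R_\nu$ are locally absolutely continuous in $\tau\ge0$, and for almost every $\tau\in(0,(\nu-2)/4]$,*
$$4\nu\dot P_\nu\ge2+\frac{\tau}{2(\nu-2)},\tag{9}$$
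$$4\nu(\nu-2)\dot R_\nu\le4+\frac\tau2+\frac{4\tau}{\nu-4}+\frac{2\nu\tau^2}{(\nu-4)(\nu-6)}.\tag{10}$$

**Proof.** See Appendix A.

For the rest of this section $\tau=4$. Since $F_0=0$, Proposition 1 shows that IMMSE dominates LS exactly when $d$ is at least
$$d_m=\sup_{\lambda\ge0}\frac{\sum_k2kR_{m+2k}\,\lambda^k/k!}{\sum_kP_{m+2k}\,\lambda^k/k!}.\tag{11}$$

**Theorem 1.** *Consider the model* (1).

1. *If $m\ge6$, then $\hat{\boldsymbol\beta}_{\rm IMMSE}$ dominates $\hat{\boldsymbol\beta}_{\rm LS}$ if and only if $d\ge5/2$.*
2. *If $m=4$ or $5$, then it dominates $\hat{\boldsymbol\beta}_{\rm LS}$ if and only if $d\ge d_m$, where $3.15<d_4<3.17$ and $2.65<d_5<2.67$.*
3. *If $m\le3$, then it does not dominate $\hat{\boldsymbol\beta}_{\rm LS}$ for any $\mathbf X$ and $\mathbf C$.*

**Proof.** By Proposition 2, the condition $d\ge5/2$ is always necessary. This settles $m\le2$.

For $\nu\ge18$, integrating (9) and (10) over $(0,4)$ yields
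$$\nu P_\nu\ge2+\frac1{\nu-2},\qquad \nu(\nu-2)R_\nu\le5+\frac8{\nu-4}+\frac{32\nu}{3(\nu-4)(\nu-6)}.$$
Consequently,
$$\nu(\nu-2)\left[\tfrac52P_\nu-(\nu-6)R_\nu\right]\ge\frac{45}2-8-\frac{32\nu}{3(\nu-4)}\ge\frac{29}2-\frac{96}7>0.$$
The coefficients with smaller $\nu$ are evaluated in Appendix C and listed in Table 1. Together with the last display, they show that
$$\tfrac52P_\nu>(\nu-6)R_\nu\qquad(\nu\ge6,\ \nu\ne10,11,12),\tag{12}$$
and that $\frac52P_\nu>(\nu-7)R_\nu$ for the three exceptional values.

Suppose $d\ge5/2$. If $m\ge7$, it follows that every coefficient of $F_4$ is positive. If $m=6$, the terms with $k\ge5$ are positive by (12), and Table 1 gives
$$F_4(\lambda)\ge0.99-0.01\lambda^2-0.001\lambda^3+0.001\lambda^4.$$
For $\lambda\le4$ the negative terms total at most $0.224$ in absolute value. For $\lambda\ge4$ we have $\lambda^2-\lambda-10>0$. So $F_4>0$, and part 1 follows.

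It remains to treat three dimensions.

**Proposition 4.** *We have $d_3>3$, $3.15<d_4<3.17$ and $2.65<d_5<2.67$.*

**Proof.** See Appendix A.

Since $d\le m$, Proposition 4 completes the proof of parts 2 and 3. □

## 4. Choice of the threshold

We now show that the necessary condition of Proposition 2 is sufficient over a range of thresholds that grows with the dimension.

**Theorem 2.** *Let $m\ge16$ and $0\le\rho<\tau\le m/4$. Then $\hat{\boldsymbol\beta}_\tau$ dominates $\hat{\boldsymbol\beta}_\rho$ if and only if $\rho+\tau\le8(d-2)$.*

**Proof.** Only sufficiency remains. We have $q_m(\tau)>q_m(\rho)$ because $P_m$ is increasing. Let $\nu\ge m+2$ and $j=\nu-m$. Proposition 3 then applies at almost every threshold $t\in(\rho,\tau)$. Since $j\le\nu-4$ and $j\nu\le(\nu-10)\nu\le(\nu-4)(\nu-6)$, inequality (10) gives
$$4\nu(\nu-2)\,j\dot R_\nu(t)\le j(4+t/2)+4t+2t^2\le(\nu-2)(4+t/2).$$
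The second step uses $(m-2)(4+t/2)\ge4t+2t^2$, which holds because $mt/2\ge2t^2$ and $4m-8\ge5t$. Combining this with (9), we obtain $4\nu\dot q_\nu(t)\ge2d-4-t/2$. Hence
$$q_\nu(\tau)-q_\nu(\rho)\ge\frac{(\tau-\rho)\,[8(d-2)-\rho-\tau]}{16\nu}\ge0,$$
and Proposition 1 applies. □

**Corollary 1.** *Let $m\ge17$. Some estimator of the form* (3) *dominates $\hat{\boldsymbol\beta}_{\rm IMMSE}$ if and only if $d>3$. In that case one may take $\tau=\min\{m/4,\,4(d-2)\}$.*

**Proof.** A threshold $\tau<4$ gives a larger MSE at $\boldsymbol\beta=\mathbf 0$. A dominating threshold $\tau>4$ requires $8<4+\tau\le8(d-2)$, so $d>3$. Conversely, if $d>3$, the stated threshold exceeds 4 and satisfies the conditions of Theorem 2 with $\rho=4$. □

In high dimension, the comparisons with LS and IMMSE can be carried almost to the largest possible threshold.

**Theorem 3.** *Let $\rho\in\{0,4\}$.*

1. *There is an absolute constant $m_0$ with the following property. If $m\ge m_0$ and $\rho<\tau\le m+d$, then $\hat{\boldsymbol\beta}_\tau$ dominates $\hat{\boldsymbol\beta}_\rho$ if and only if $\rho+\tau\le8(d-2)$.*
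2. *If $m\ge6$ and $\sqrt\tau>\sqrt{m+d+1}+\sqrt{2\log(d+1)}$, then $\hat{\boldsymbol\beta}_\tau$ does not dominate $\hat{\boldsymbol\beta}_\rho$.*

**Proof.** See Appendix A.

## 5. Examples

Let $m=6$ and $\mathbf Q=\operatorname{diag}(1,\kappa,\dots,\kappa)$ with $0<\kappa\le1$, so that $d=1+5\kappa$. The condition $d\ge4$ covers $\kappa\ge0.6$. By Theorem 1, IMMSE dominates LS exactly when $\kappa\ge0.3$.

Next take $\mathbf C=\mathbf I$ and $\mathbf X=\operatorname{diag}(1.3,1.3,0.7,0.7)$. Eldar and Chernoi (2008, Fig. 3) report favorable simulations for this design when $\boldsymbol\beta$ has equal components. Here $m=4$ and $d\approx2.58<d_4$. Thus IMMSE is worse than LS for some $\boldsymbol\beta$ along the last coordinate axis.

To see the effect of the threshold, let $\mathbf X=\mathbf C=\mathbf I$. The MSE at the origin is $mE_{m+2}\{\zeta^2\}$. For IMMSE this is $m-2+O(1/m)$ by (8), so the gain over LS stays bounded. For $\tau=2m$ it is at most $m\Pr(\chi^2_{m+2}>2m)$, which tends to zero exponentially. By Theorem 3, this threshold dominates IMMSE for large $m$.

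Finally, let $\tau=m+O(\sqrt m)$ be the critical value of the chi-square test at any fixed level. If $d\ge\kappa m$ for a fixed $\kappa>1/8$, Theorem 3 shows that $\hat{\boldsymbol\beta}_\tau$ dominates both LS and IMMSE for all large $m$.

## 6. Conclusion

For Gaussian noise with known covariance, we have characterized the designs in which IMMSE dominates LS. From dimension six onward, the critical effective dimension is $5/2$. For $m\ge17$, the threshold 4 can be uniformly improved within the family (3) exactly when $d>3$.

Some questions about general thresholds remain open. We have not computed $m_0$, and Theorem 3 leaves undecided an interval of length $O(\sqrt{m\log m})$ above $m+d$.

## Appendix A. Proofs

**Proof of Proposition 3.** Put $x=\tau/a$, and for $a>\tau$ put $s=\sqrt{1-x}$. Define
$$S_\nu=E_\nu\{s;a>\tau\},\qquad M_\nu=E_\nu\{1/s;a>\tau\},$$
so that $A_\nu=1-(T_\nu+S_\nu)/2$. Since $s=\int_\tau^a(2a\sqrt{1-t/a})^{-1}dt$, Tonelli's theorem and (B.1) give
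$$S_\nu(\tau)=\frac1{2(\nu-2)}\int_\tau^\infty M_{\nu-2}(t)\,dt.$$
This proves absolute continuity. Using $\dot T_\nu=-f_\nu(\tau)$ and (5), we find that almost everywhere
$$4(\nu-2)\dot A_\nu=M_{\nu-2}+2\tau f_{\nu-2}(\tau),\qquad 4\nu\dot P_\nu=M_\nu+T_\nu+\tau f_\nu(\tau).\tag{A.1}$$

Because $1/s\ge1+x/2$,
$$M_\nu+T_\nu\ge2+\frac{\tau}{2(\nu-2)}-E_\nu\{2+x/2;\,a\le\tau\}.$$
By (B.2), the last expectation is at most $\tau f_\nu(\tau)\int_0^1(2u^2+u/2)\,du<\tau f_\nu(\tau)$. This proves (9).

For (10) we use the exact expansion
$$\frac1s=1+\frac x2+x^2G(s),\qquad G(s)=\frac{2+s}{2s(1+s)^2}=\frac1s-\frac1{1+s}-\frac1{2(1+s)^2}.$$
Let $\ell=\nu-6$, so that $\ell\ge\max\{12,4\tau-4\}\ge3\tau$. By (A.1) and (B.1),
$$4(\nu-2)\dot A_\nu\le1+\frac{\tau}{2(\nu-4)}+\frac{\tau^2L}{(\nu-4)(\nu-6)},\qquad L=E_\ell\{G;a>\tau\}+2\tau f_\ell(\tau).\tag{A.2}$$

We claim that $L<1$. Write $a=\tau u$. The function $G$ is decreasing and $G(1/\sqrt2)<2/3$, so $G(s)<2/3$ for $u\ge2$. The function $G(s)-1/s$ is increasing, so for $1<u\le2$,
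$$G(s)\le\frac23+\frac1s-\sqrt2\le\frac23+\frac1{\sqrt{u-1}}-1.$$
The second inequality is $\sqrt{1+v^2}-\sqrt2\le v-1$ with $v=(u-1)^{-1/2}\ge1$. Applying (B.3), and $u^3\le1+7(u-1)$ on $[1,2]$, we get
$$L\le\frac23+0.075\left[\int_0^1(w^{-1/2}-1)(1+7w)\,dw+2\right]=\frac23+0.075\cdot\frac{25}6<1.$$
Substituting (A.2) and (9) into $\dot R_\nu=2\dot A_\nu-\dot P_\nu$ gives (10). □

**Proof of Proposition 4.** Here $\tau=4$, and we regard $d$ in (6) as a free parameter.

*Lower bounds.* Since $R_\nu\ge0$ and $P_\nu$ is nonincreasing, for every $K$
$$F_4(\lambda)\le\sum_{k=0}^Kq_{m+2k}\frac{\lambda^k}{k!}+dP_{m+2K}\left(e^\lambda-\sum_{k=0}^K\frac{\lambda^k}{k!}\right).$$
Table 1 gives the following bounds on the two terms.

| $m$ | $d$ | $\lambda$ | $K$ | first term | second term |
|---|---|---|---|---|---|
| 3 | 3 | 3 | 4 | $<-2.9$ | $<2.3$ |
| 4 | 3.15 | 4.3 | 10 | $<-0.20$ | $<0.10$ |
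| 5 | 2.65 | 4.5 | 10 | $<-0.20$ | $<0.14$ |

In each row $F_4(\lambda)<0$, so $d_m>d$.

*Upper bounds.* Take $(m,d,\lambda_0)=(4,3.17,4.3)$ or $(5,2.67,4.5)$. For $\nu\ge26$ we have $\frac25d(\nu-6)\ge\nu-m$. By (12), the terms of $F_4$ with $k\ge11$ are therefore positive.

By Table 1, the coefficients of $z^0,\dots,z^{10}$ in $100F_4(\lambda_0z)$ are, to within $0.1$,
$$\begin{aligned}m=4:&\quad177.0,\ 99.5,\ -190.0,\ -207.3,\ -48.0,\ 48.1,\ 58.2,\ 38.3,\ 19.8,\ 8.8,\ 3.5;\\
m=5:&\quad126.0,\ 58.7,\ -134.1,\ -133.5,\ -26.2,\ 34.0,\ 38.7,\ 25.2,\ 13.0,\ 5.8,\ 2.4.\end{aligned}$$
Define
$$\begin{aligned}p_4(z)&=176+451z+535z^2+411z^3+238z^4+112z^5+44z^6+14z^7+3z^8,\\
p_5(z)&=124+306z+353z^2+266z^3+152z^4+71z^5+28z^6+9z^7+2z^8.\end{aligned}$$
The coefficients of $(1-z)^2p_m(z)$ are
$$\begin{aligned}m=4:&\quad176,\ 99,\ -191,\ -208,\ -49,\ 47,\ 58,\ 38,\ 19,\ 8,\ 3;\\
m=5:&\quad124,\ 58,\ -135,\ -134,\ -27,\ 33,\ 38,\ 24,\ 12,\ 5,\ 2.\end{aligned}$$
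Comparing term by term, $100F_4(\lambda_0z)>(1-z)^2p_m(z)\ge0$ for all $z\ge0$. Hence the ratio in (11) is below $d$ for every $\lambda$. This ratio is continuous, and by (8) it tends to $5/2<d$ as $\lambda\to\infty$. Therefore $d_m<d$. □

**Proof of Theorem 3.** *Part 1.* By Proposition 2 and Theorem 2, it suffices to prove domination when
$$m/4<\tau\le m+d,\qquad \rho+\tau\le8(d-2).$$
We show that $q_\nu(\tau)\ge q_\nu(\rho)$ for every $\nu\ge m$ once $m$ is large. Put $\epsilon=10^{-3}$, $c=\tau/4$, $b=\rho/4$ and $j=\nu-m$. Below, $C$ denotes an absolute constant that may change from line to line. All error terms are uniform in $d,\tau,\nu$, and $o(1)$ refers to $m\to\infty$. Note that
$$d+j\le\nu,\qquad d-j\ge\tau-\nu,\qquad d\ge\tau/8,\qquad c>m/16.$$
Applying (8) at the fixed threshold $\rho$ gives
$$q_\nu(\rho)\le\frac{b(2d-4-b)}\nu+\frac{Cm}{\nu^2},\tag{A.3}$$
and in particular $q_\nu(\rho)\le C$. From now on all quantities refer to the threshold $\tau$. By (4) and (6),
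$$q_\nu(\tau)=d-j+2jE_\nu\{\zeta\}-(d+j)E_{\nu+2}\{\zeta^2\}.\tag{A.4}$$

*Case 1: $\nu\le(1-\epsilon)\tau$.* By (B.4), $T_{\nu+2}=o(1)$. Thus (A.4) gives $q_\nu(\tau)\ge\epsilon\tau-\tau T_{\nu+2}\to\infty$.

*Case 2: $|\nu-\tau|<\epsilon\tau$.* For $a\le(1+2\epsilon)\tau$ we have $\zeta(a)\le0.53$ and $a\zeta(a)/\nu\le0.6$. Larger values of $a$ have exponentially small probability under both $f_\nu$ and $f_{\nu+2}$. Put $z=E_\nu\{\zeta\}$. Then $z\le0.6$ for large $m$, and by (B.1), $E_{\nu+2}\{\zeta^2\}\le0.6z+Ce^{-\nu/C}$. Hence
$$q_\nu(\tau)\ge(d-j)(1-1.4z)+0.8dz-o(1),\qquad 0.16\le1-1.4z\le1.$$
If $\nu\le\tau-\sqrt\tau$, the right side is at least $0.16\sqrt\tau-o(1)$.

Otherwise $\tau<\nu+0.71\sqrt{2\nu}$. The central limit theorem then gives $T_\nu\ge0.2$ for large $m$, so $z\ge0.1$. The right side is now at least $-\epsilon\tau+0.08d-o(1)\ge0.009\tau-o(1)$. In both subcases $q_\nu(\tau)\to\infty$.

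*Case 3: $\nu\ge(1+\epsilon)\tau$.* Let $h(a)=\delta(a)-c/a$ and $\delta_0=\delta(\nu)$, so that $c/\nu\le\delta_0\le1/2$. For $a>\tau$,
$$h(a)=\delta(a)^2=\frac{4c^2}{a^2\left(1+\sqrt{1-\tau/a}\right)^2}.$$
On the interval $|a-\nu|\le\epsilon\nu/4$ we have $a\ge(1+\epsilon/2)\tau$. There the $i$th derivative of $h$ is bounded by $Cc^2/\nu^{2+i}$ for $i=0,1,2$.

Expand $h$ about $\nu$ to first order, with a second-order remainder. Under both $f_\nu$ and $f_{\nu+2}$, the variable $a-\nu$ has mean $O(1)$ and second moment $O(\nu)$. The complement of the interval contributes $O(e^{-\nu/C})$, by (B.4), the bound $|h|\le1+c/a$ and the Cauchy–Schwarz inequality. Since $c\ge1$, both $E_\nu\{h\}$ and $E_{\nu+2}\{h\}$ equal $\delta_0^2+O(c^2/\nu^3)$. Also $1-T_\nu=O(e^{-\nu/C})$. Consequently,
$$P_\nu=\frac{2c}\nu+\delta_0^2+O\!\left(\frac{c^2}{\nu^3}\right),\qquad R_\nu=\frac{4c}{\nu(\nu-2)}+\delta_0^2+O\!\left(\frac{c^2}{\nu^3}\right).$$
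From $\delta_0(1-\delta_0)=c/\nu$ we obtain
$$\nu\delta_0^2=\frac{c^2}\nu+c\delta_0^2\,\frac{2-\delta_0}{1-\delta_0}\le\frac{c^2}\nu+3c\delta_0^2.$$
Using $j\le\nu-2$ and $m+d\ge4c$, we conclude that
$$q_\nu(\tau)\ge\frac{c(2d-4-c)}\nu+(m+d-3c)\delta_0^2-\frac{Cc^2}{\nu^2}\ge\frac{c(2d-4-c)}\nu+\frac{(c-C)c^2}{\nu^2}.$$
The hypothesis $b+c\le2d-4$ gives $c(2d-4-c)\ge b(2d-4-b)$. Since $c>m/16$, the last display exceeds the bound (A.3) for large $m$. The three cases and Proposition 1 prove part 1.

*Part 2.* Take $\boldsymbol\beta$ along a leading eigenvector of $\mathbf Q$ with $\|\boldsymbol\beta\|^2=(d+1)\sigma_{\max}$. Then $\sqrt a$ is a 1-Lipschitz function of a standard normal vector, and $E\{\sqrt a\}\le\sqrt{m+d+1}$. The Gaussian concentration inequality $\Pr(\sqrt a>E\{\sqrt a\}+t)\le e^{-t^2/2}$ gives $\Pr(a>\tau)<1/(d+1)$. The MSE of $\hat{\boldsymbol\beta}_\tau$ is therefore at least
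$$\|\boldsymbol\beta\|^2\Pr(a\le\tau)>d\sigma_{\max}=\operatorname{tr}(\mathbf Q),$$
so it does not dominate LS. If it dominated IMMSE, Proposition 2 would give $d>3$. By Theorem 1 it would then dominate LS, a contradiction. □

## Appendix B. Chi-square inequalities

The formula for the density gives
$$af_\nu(a)=\nu f_{\nu+2}(a).\tag{B.1}$$
It also gives $f_\nu(\tau u)=f_\nu(\tau)u^{\nu/2-1}e^{\tau(1-u)/2}$. Since $e^{1-u}\le1/u$,
$$f_\nu(\tau u)\le u^2f_\nu(\tau)\qquad(0<u\le1,\ \nu\ge\tau+6).\tag{B.2}$$

Next we show that
$$\tau f_\ell(\tau u)\le0.075u^3\qquad(1\le u\le2,\ \ell\ge\max\{12,3\tau\}).\tag{B.3}$$
Put $a=\tau u$, $r=a/\ell\le u/3$ and $\theta=(u/3)e^{1-u/3}$. Then $re^{1-r}\le\theta\le\frac23e^{1/3}<e^{-1/14}$. Stirling's bound $\Gamma(y)\ge\sqrt{2\pi}\,y^{y-1/2}e^{-y}$ yields
$$af_\ell(a)\le\sqrt{\frac\ell{4\pi}}\,(re^{1-r})^{\ell/2}\le\sqrt{\frac\ell{4\pi}}\,e^{-(\ell-12)/28}\,\theta^6\le\theta^6.$$
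The last step holds because the factor multiplying $\theta^6$ is largest at $\ell=14$, where it is below $0.99$. Finally, $\theta^6/u=3^{-6}e^4u^3(ue^{1-u})^2\le0.075u^3$.

We also use the standard Chernoff bound
$$\Pr(|\chi^2_\nu-\nu|>t\nu)\le2e^{-\nu t^2/8}\qquad(0<t<1).\tag{B.4}$$

## Appendix C. Evaluation of the coefficients for threshold 4

By (4), (5) and $A_\nu=1-(T_\nu+S_\nu)/2$, it suffices to compute $T_\nu$ and $S_\nu$. Integration by parts gives
$$T_{\nu+2}=T_\nu+\frac{2^{\nu/2}e^{-2}}{\Gamma(\nu/2+1)},\qquad T_1=\operatorname{erfc}(\sqrt2)\approx0.0455002639,\qquad T_2=e^{-2}.$$
The derivative of $(a-4)^{3/2}a^{(\nu-3)/2}e^{-a/2}$ integrates to zero over $(4,\infty)$, which gives
$$\nu S_{\nu+2}=(\nu+4)S_\nu-\frac{4(\nu-3)}{\nu-2}S_{\nu-2}\qquad(\nu\ge3).$$
Direct integration gives $S_3=e^{-2}$. The substitution $a=2+2\cosh t$ gives
$$S_2=e^{-1}[K_1(1)-K_0(1)],\qquad S_4=e^{-1}K_1(1),$$
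where $K_0(1)\approx0.4210244382$ and $K_1(1)\approx0.6019072302$ are values of the modified Bessel functions.

Each step of the recursion for $S_\nu$ magnifies errors by at most $(\nu+8)/\nu$. The product of these factors over the range needed is below $10^3$, so Table 1 can be checked in ten-digit arithmetic.

**Table 1.** Coefficients for $\tau=4$, with absolute error below $10^{-6}$.

| $\nu$ | $P_\nu$ | $R_\nu$ | $\nu$ | $P_\nu$ | $R_\nu$ |
|---|---|---|---|---|---|
| 3 | 0.654556 | 0.948645 | 4 | 0.558370 | 0.814195 |
| 5 | 0.471880 | 0.662922 | 6 | 0.398252 | 0.515484 |
| 7 | 0.337975 | 0.386018 | 8 | 0.289850 | 0.281096 |
| 9 | 0.251907 | 0.201249 | 10 | 0.222040 | 0.143378 |
| 11 | 0.198362 | 0.102916 | 12 | 0.179337 | 0.075274 |
| 13 | 0.163793 | 0.056582 | 14 | 0.150869 | 0.043899 |
| 15 | 0.139940 | 0.035156 | 16 | 0.130560 | 0.028967 |
| 17 | 0.122406 | 0.024442 | 18 | 0.115241 | 0.021016 |
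| 19 | 0.108888 | 0.018339 | 20 | 0.103211 | 0.016187 |
| 21 | 0.098104 | 0.014419 | 22 | 0.093485 | 0.012941 |
| 23 | 0.089285 | 0.011688 | 24 | 0.085449 | 0.010613 |
| 25 | 0.081931 | 0.009683 | | | |
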